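\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtcolorbox{thmbox}{colback=white,colframe=black,boxrule=0.8pt}
\newenvironment{boxtheorem}[1][]{\begin{thmbox}\begin{theorem}[#1]}{\end{theorem}\end{thmbox}}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\etoe}{\mathsf{e2e}}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\DS}{\mathtt{DS}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\wid}{\mathrm{width}}
\newcommand{\hei}{\mathrm{height}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
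\title{Sample Complexity of Autoregressive Reasoning:\\ Which Rates Are Possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autoregressive model answers a prompt by applying one next-token generator $T$ times. Hanneke, Mehalel and Moran (2026) gave a taxonomy of how the sample complexity of learning such a model depends on $T$. Every monotone subadditive rate occurs under End-to-End supervision, while under Chain-of-Thought supervision there is a bound independent of $T$. Li (2026) made the latter bound optimal. These results give a sufficient condition and a worst-case bound, but they do not determine which rates are possible.

We characterize the End-to-End rates completely, up to universal constant factors and over every finite alphabet. A rate $r$ occurs if and only if $r(T+S)=O(r(T)+I_r(S))$, where $I_r(S)$ is an explicit function of $r(1),\dots,r(S)$. The condition admits rates that are neither monotone nor subadditive, and it excludes many monotone rates between constant and linear. We then characterize the \emph{pairs} of End-to-End and Chain-of-Thought rates that a single class can have. This second characterization is tight up to constants under a mild regularity condition, and up to a factor $O(\log\log d)$ in general, where $d$ is the dimension of the base class.
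\end{abstract}

\section{Introduction}\label{sec:intro}

Picture an apprentice learning long calculations from an expert. Having found the ten-step calculations easy to imitate, the apprentice may wonder what to expect of the twenty-step ones. If the expert could switch methods at the eleventh step, nothing could be inferred. But if every step follows one rule, then a long calculation is made of overlapping short ones, and its difficulty should be tied to theirs. The apprentice may also wonder how much easier things would be with access to the expert's scratch paper.

Both questions can be asked of language models, which write their intermediate reasoning and their answer with a single next-token rule. Joshi et al.~\cite{JVB} formalized this setting as a PAC model, and Hanneke, Mehalel and Moran~\cite{HMM} showed that many different dependences on the length of the reasoning occur in it. Here we find the law that all such dependences obey, and we show that it is the only one.

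\subsection{The autoregressive learning model}

Let $\Sigma\supseteq\{0,1\}$ be an alphabet of finite size $q$. A \emph{next-token generator} is a map $f:\Sigma^\star\to\Sigma$. Started on a prompt $x$, it produces the tokens $y_t=f(xy_1\cdots y_{t-1})$ for $t=1,2,\dots$. We write
\[
f^{\ct,T}(x)=y_1\cdots y_T,\qquad f^{\etoe,T}(x)=y_T
\]
for its \emph{trace} and its \emph{output} at length $T$. A \emph{base class} is a nonempty set $\cF$ of generators, and $\cF^{\etoe,T}=\{f^{\etoe,T}:f\in\cF\}$.

A learner, possibly randomized, receives i.i.d.\ prompts from an unknown distribution, labeled by an unknown $f_\star\in\cF$. The label is the output under \emph{end-to-end} (e2e) supervision, and the trace under \emph{chain-of-thought} (CoT) supervision. In both cases the learner must, with probability at least $1-\delta$, return a predictor of $f_\star^{\etoe,T}$ with error at most $\eps$. The least sufficient sample size under CoT supervision is denoted $m_\cF^{\ct,T}(\eps,\delta)$.

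\paragraph{Organization.}
The results are stated in Section~\ref{sec:results}. Section~\ref{sec:overview} explains the ideas, Section~\ref{sec:related} covers further literature, and Section~\ref{sec:prel} collects tools. The proofs for the two regimes are in Sections~\ref{sec:e2e} and~\ref{sec:cot}. Section~\ref{sec:infinite} treats infinite alphabets and infinite dimension.

\section{Main Results}\label{sec:results}

\paragraph{Summary of our results.}
For a binary base class of VC dimension $d$, the e2e class has VC dimension $O(dT)$, and linear growth can occur~\cite{JVB}. The taxonomy of~\cite{HMM} has two parts. First, every monotone subadditive function is the VC dimension of some $\cF^{\etoe,T}$, up to a factor $2$. Second, the CoT sample complexity has an upper bound independent of $T$. Li~\cite{Li} improved the second part to the worst-case optimal $O((d+\log(1/\delta))/\eps)$. As~\cite{HMM} point out, their condition in the first part is only sufficient. To our knowledge, no characterization was known. We prove the following.
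\begin{itemize}
\item One inequality is necessary and sufficient for an e2e rate, with constants that depend on neither the class nor the alphabet (Theorem~\ref{thm:e2e}).
\item Three conditions describe which e2e and CoT rates can occur together (Theorem~\ref{thm:joint}). The first consists of the known bounds, including Li's. The other two are class-by-class lower bounds on the CoT sample complexity.
\end{itemize}

\subsection{Questions and definitions}

A \emph{pseudo-cube} of dimension $m$ is a finite nonempty set $Q$ of vectors of length $m$ in which every $h\in Q$ has, for every $i\in[m]$, a \emph{neighbor} in $Q$ that differs from $h$ exactly in coordinate $i$. A class \emph{shatters} $m$ points if its restriction to them contains a pseudo-cube. The \emph{DS dimension}~\cite{DS} is the supremum of the sizes of shattered sets. For binary classes it is the VC dimension. Degenerate classes aside, the PAC sample complexity is $\Theta((\DS+\log(1/\delta))/\eps)$~\cite{Han,HMZ,Pab}.

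Until Section~\ref{sec:infinite}, base classes have finite DS dimension. A \emph{rate} is any function from $\{1,2,\dots\}$ to $\{0,1,2,\dots\}$. The \emph{e2e rate} and the \emph{CoT rate} of $\cF$ are
\[
r_\cF(T)=\DS(\cF^{\etoe,T}),\qquad c_\cF(T)=m_\cF^{\ct,T}(1/8,1/8).
\]
Our questions are these.

\smallskip\noindent
\emph{Which rates are, up to constant factors, of the form $r_\cF$?}

\smallskip\noindent
\emph{Which pairs of rates are, up to constant factors, of the form $(r_\cF,c_\cF)$?}

\smallskip
The answers involve three running minima. Given rates $r$ and $c$, put
\[
\mu_t=\min_{s\le t}r(s),\qquad \sigma_t=\min_{s\le t}\frac{r(s)}{s},\qquad \nu_t=\min_{s\le t}c(s).
\]
All logarithms are in base $2$. For $D,\sigma\ge0$ let
\[
\Psi(D,\sigma)=\tau\log\frac{eqD}{\tau},\qquad\text{where }\tau=\min\{D,\sigma\},
\]
with $\Psi=0$ when $\tau=0$. Roughly, this is the number of bits carried by $D$ tokens of which $\tau$ are nonzero on average.

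\subsection{End-to-end learning}

\begin{definition}[Admissible rate]
The \emph{information budget} of a rate $r$ is
\[
I_r(S)=\sum_{t=1}^S\Psi(\mu_t,\sigma_t)=\sum_{t=1}^S\sigma_t\log\frac{eq\mu_t}{\sigma_t}.
\]
For $K\ge1$, the rate is \emph{$K$-admissible} if $r(T+S)\le K\bigl(r(T)+I_r(S)\bigr)$ for all $T,S\ge1$.
\end{definition}

Throughout, $K_0$ is a universal constant and $C_K$ depends only on $K$. Neither depends on $q$.

\begin{boxtheorem}[Complete taxonomy of end-to-end rates]\label{thm:e2e}
\leavevmode
\begin{enumerate}[(i)]
\item For every base class $\cF$, the rate $r_\cF$ is $K_0$-admissible.
\item For every $K$-admissible rate $r$ there is a base class $\cF$ with
\[
r(T)\le r_\cF(T)\le C_K\,r(T)\qquad\text{for all }T\ge1.
\]
\end{enumerate}
\end{boxtheorem}

The budget is monotone and homogeneous in $r$. Hence $r=\Theta(r_\cF)$ for some $\cF$, uniformly over all $T\ge1$, \emph{if and only if} $r$ is $K$-admissible for some $K$. Here are some consequences.

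\begin{corollary}\label{cor:e2e}
Let $\Sigma=\{0,1\}$.
\begin{enumerate}[(a)]
\item Every subadditive rate, monotone or not, is $1$-admissible.
\item Some class has $r_\cF(2^j)=\Theta(1)$ and $r_\cF(2^j-1)=\Theta(j^2)$.
\item Every class has either $r_\cF(T)=\Theta(T)$ or $r_\cF(T)=o(T)$.
\item If $T\ge2$ and $r_\cF(t)=O(k)$ for all $t\le T$, then $r_\cF(2T)=O(k\log^2T)$. This is tight for all $k\ge1$ and $T\ge2$.
\end{enumerate}
\end{corollary}

By (a), Theorem~\ref{thm:e2e} contains the e2e taxonomy of~\cite{HMM}, with a larger constant in place of their $2$. The rate in (b) is equivalent to no monotone rate and to no subadditive rate. By (c), a rate with $\liminf r(T)/T=0<\limsup r(T)/T$ never occurs, even if it is monotone with increments in $\{0,1\}$.

\subsection{Chain-of-thought supervision}

Li's bound cannot be improved as a function of $\DS(\cF)$ alone. For a particular class, however, $c_\cF(T)$ may be far smaller, and it interacts with $r_\cF$. For $0\le k\le\infty$ define
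\[
I_{r,c}(S;k)=\sum_{t=1}^S\Psi\bigl(\min\{k,\nu_t\},\sigma_t\bigr).
\]

\begin{definition}[Admissible pair]
A pair of rates $(r,c)$ is \emph{$K$-admissible} if for all $T,S\ge1$:
\begin{enumerate}
\item[(A1)] $r(1)\le Kc(1)$ and $c(T)\le K\min\{r(1),r(T)\}$;
\item[(A2)] $r(T+S)\le K\bigl(r(T)+I_{r,c}(S;\infty)\bigr)$;
\item[(A3)] $r(T)\le K\,I_{r,c}(T;c(T))$.
\end{enumerate}
\end{definition}

Given $c$, let $A\ge1$ be least such that $\nu_t\le A\nu_{2t}$ whenever $\nu_{2t}>0$, and put $\lambda=\log\log(4A)$.

\begin{boxtheorem}[Joint taxonomy]\label{thm:joint}
\leavevmode
\begin{enumerate}[(i)]
\item For every base class $\cF$, the pair $(r_\cF,c_\cF)$ is $K_0$-admissible.
\item For every $K$-admissible pair $(r,c)$ there is a base class $\cF$ such that for all $T$,
\[
\frac{r(T)}{C_K\lambda}\le r_\cF(T)\le C_K\,r(T),\qquad \frac{c(T)}{C_K}\le c_\cF(T)\le C_K\,c(T).
\]
Moreover, $m_\cF^{\ct,T}(\eps,\delta)=\Theta_K\bigl((c(T)+\log(1/\delta))/\eps\bigr)$ whenever $c(T)\ge1$ and $\eps,\delta\le1/100$.
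\end{enumerate}
\end{boxtheorem}

The factor $\lambda$ does not depend on $T$. For a nonzero pair it is at most $\log\log(4c(1))$, and it is constant for rates such as $c(T)=\lceil d/T^{\alpha}\rceil$ with $0\le\alpha\le1$.

Condition (A2) gives $r_\cF(T)=O\bigl(\log q\cdot\sum_{t\le T}\min_{s\le t}c_\cF(s)\bigr)$, which sharpens the $O(dT)$ bound of~\cite{JVB}. So if CoT learning is cheap at a single length, the slope of the e2e rate is limited from then on. For the rates considered in~\cite{HMM}, the possible benefit of CoT supervision has a simple description with no factor $\lambda$.

\begin{corollary}\label{cor:joint}
Let $\Sigma=\{0,1\}$ and let $r$ be positive, monotone and subadditive. If $r_\cF=\Theta(r)$, then $\Omega(r(T)/T)\le c_\cF(T)\le O(r(1))$. Conversely, for every rate $c$ with $r(T)/T\le c(T)\le r(1)$ there is a class with $r_\cF=\Theta(r)$ and $c_\cF=\Theta(c)$, with universal constants.
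\end{corollary}

\subsection{Open questions and additional results}

We do not know whether $\lambda$ can be removed from Theorem~\ref{thm:joint}, or whether a fourth condition is needed when $c$ drops abruptly. It is also open which rates equal some $r_\cF$ exactly. The latter question becomes easy when either finiteness assumption is dropped, because then no law remains.

\begin{proposition}\label{prop:infinite}
Over a countably infinite alphabet, every rate $r$ with $r(1)\ge1$ equals $r_\cF$ for some $\cF$. Over the binary alphabet, for every rate $r$ there is a class, possibly of infinite VC dimension, with $r_\cF(T)=r(T)$ for all $T\ge2$.
\end{proposition}

\section{Technical Overview}\label{sec:overview}

\subsection{Proof overview of Theorem~\ref{thm:e2e}: End-to-end rates}

\paragraph{Necessity.}
Take a set of prompts shattered at length $T+S$. Once the first $S$ tokens of every trace are fixed, what remains is a problem of length $T$. So $r(T+S)$ is bounded, up to constants, by $r(T)$ plus the number of bits needed to describe those tokens. In~\cite{JVB,HMM}, traces are counted by applying Sauer's lemma to the base class. We use the e2e classes instead, since the token in position $t$ is an output at length $s$ for \emph{every} $s\le t$. Two choices of $s$ matter. The one attaining $\mu_t$ shows that at most $\mu_t$ traces can branch independently, so it suffices to count on $\mu_t$ prompts. The one attaining $\sigma_t$ shows that on these prompts a window of $s$ positions, which holds $s\mu_t$ tokens, has dimension at most $s\sigma_t$. This gives $O(\Psi(\mu_t,\sigma_t))$ bits per position.

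\paragraph{Sufficiency.}
We build a separate class for each $T$ and glue the classes so that their rates combine by a supremum. In the class for $T$, a generator writes part of a secret bit string in its first $L$ tokens, waits, and outputs one secret bit in position $T$. The writing is sparse, so that it does not create large shattered sets at shorter lengths. Information is stored in the \emph{locations} of the nonzero tokens. For example, one nonzero token in each interval $(2^{j-1},2^j]$ keeps the dimension of the writing phase bounded and stores $\Theta(\log^2L)$ bits. The answer bits can be shattered only at lengths in $(T-L,T]$, and admissibility guarantees that $r$ is large there.

\subsection{Proof overview of Theorem~\ref{thm:joint}: Joint rates}

When traces branch independently, the generators involved agree on all tokens before the branch points. On such prompts a trace says no more than an output, so $\mu_t$ can be replaced by $\nu_t$ in the count. For the construction, we fill the waiting period with \emph{hints} that repeat large parts of the secret. A CoT learner profits from the hints, but the answer is not computed from them.

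\section{Additional Related Work}\label{sec:related}

Altabaa, Lafferty and Montasser~\cite{ALM} attain the optimal binary CoT bound by bagging, and~\cite{AML} gives class-dependent bounds through an information measure. Doron-Arad, Mehalel and Mossel study online~\cite{DMM1} and stochastic~\cite{DMM2} versions of the model, and the e2e dimension of linear threshold generators~\cite{DMM3}.

Two devices in our construction come from~\cite{HMM}: a generator that follows a fixed word and emits $0$ off it, and prefix-free roots that keep classes apart. Lemma~\ref{lem:forks} adapts Pajor's induction~\cite{Paj} to tuples of words. Sauer-type lemmas for a single tree appear in~\cite{Wal,HMM}. Li~\cite{Li} also passes from tuples of traces to tuples of branching nodes, by linear algebra and for a different purpose.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

The letter $C$ denotes universal constants. The function $\Psi$ is non-decreasing in each argument, satisfies $\Psi(bD,b\sigma)=b\Psi(D,\sigma)$ for $b>0$, and lies between $\min\{D,\sigma\}$ and $D\log(eq)$. The sequences $\mu_t,\sigma_t,\nu_t$ are non-increasing, and
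\[
\mu_t/t\le\sigma_t\le\mu_t,\qquad t\sigma_t\le r(t).
\]
We call $1,2,4,\dots$ \emph{dyadic}. For a non-increasing sequence $\psi_t\ge0$, comparison with the intervals $[n,2n)$ and $(n/2,n]$ gives
\begin{equation}\label{eq:dyadic}
\sum_{t\le S}\psi_t\ \le\sum_{\text{dyadic }n\le S}n\psi_n\ \le\ 2\sum_{t\le S}\psi_t .
\end{equation}

\subsection{Learning theory tools}

\begin{theorem}[{Pabbaraju~\cite{Pab}; binary case in~\cite{Han}}]\label{thm:pab}
A class of DS dimension $d$, over any label set, is PAC learnable from $O((d+\log(2/\delta))/\eps)$ examples.
\end{theorem}

\begin{theorem}[{Li~\cite{Li}}]\label{thm:li}
For all $\cF$ and $T$, $m_\cF^{\ct,T}(\eps,\delta)=O((\DS(\cF)+\log(2/\delta))/\eps)$.
\end{theorem}

\begin{theorem}[{Haussler and Long~\cite{HL}}]\label{thm:sauer}
Let $1\le k\le M$. A class with $q$ labels and DS dimension at most $k$ has at most $(eMq^2/k)^k$ restrictions to any $M$ or fewer points.
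\end{theorem}

The bound in~\cite{HL} is stated for the Natarajan dimension, which is at most the DS dimension. Theorem~\ref{thm:li} is needed only for Theorem~\ref{thm:joint}(i). We also record some standard facts.

\begin{lemma}\label{lem:basic}
Let $Q$ be a pseudo-cube of dimension $m$, and let $z$ be a vector of length $m$.
\begin{enumerate}[(a)]
\item Projections of $Q$ are pseudo-cubes. Hence DS dimension is subadditive over partitions of the domain.
\item Some $h\in Q$ differs from $z$ in every coordinate.
\item Let $h$ be uniform in $Q$ and $J\subseteq[m]$. Conditionally on the coordinates outside $J$, the probability that $h$ and $z$ differ in at most $|J|/4$ coordinates of $J$ is at most $e^{-|J|/8}$.
\item Learning $Q$ with $\eps=\delta=1/8$ requires at least $m/2$ examples.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), visit the coordinates in turn and move to a neighbor whenever $h_i=z_i$. Given all other coordinates, a coordinate of a uniform $h$ is uniform on at least two values. So given any set of other coordinates, it takes no value with probability above $1/2$. The Azuma--Hoeffding inequality now gives (c). It also follows that fewer than $m/2$ uniform examples leave expected error above $1/4$. A successful learner has expected error at most $1/8+1/8$, which proves (d).
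\end{proof}

\begin{lemma}\label{lem:union}
If a pseudo-cube $Q$ of dimension $m$ is covered by $N$ sets of DS dimension at most $k$, then $m\le C(k+1)+16\log N$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:pab}, each covering set has a learner for $\eps=\delta=1/8$ that uses $M=O(k+1)$ examples. We may assume $m\ge2M$. Draw $h$ uniformly from $Q$, and run all $N$ learners on the same $M$ uniform coordinates labeled by $h$. With probability at least $7/8$, some output differs from $h$ in at most $m/8$ coordinates. Now condition on the labeled sample and on the learners' randomness, and apply Lemma~\ref{lem:basic}(c) to the unsampled coordinates, of which there are at least $m/2$. Each output is that close to $h$ with probability at most $e^{-m/16}$. Thus $Ne^{-m/16}\ge7/8$.
\end{proof}

\section{End-to-End Learning}\label{sec:e2e}

\subsection{Every end-to-end rate is admissible}

Fix $\cF$, and let $r=r_\cF$ and $c=c_\cF$. If $r(1)=0$, then $\cF$ has one member and both rates vanish. So assume $r(1)\ge1$, and hence $c(1)\ge1$. The main step is the following count.

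\begin{lemma}[Counting traces]\label{lem:count}
Let $x_1,\dots,x_m$ be prompts, not necessarily distinct. The number $N$ of tuples $(f^{\ct,S}(x_i))_{i\le m}$ with $f\in\cF$ satisfies
\[
\log N\le\frac m{32}+32\sum_{t=1}^S\Psi\bigl(\min\{m,\mu_t,\nu_t\},\sigma_t\bigr).
\]
\end{lemma}

We first prove a combinatorial lemma. Let $P\subseteq(\Sigma^n)^m$. A \emph{fork} is a pair $(u,\{a,b\})$, where $u$ is a string of length less than $n$ and $a\ne b$ are tokens. A \emph{fork system} consists of a \emph{support} $J\subseteq[m]$ and a fork $(u_i,\{a_i,b_i\})$ for each $i\in J$. We say that $P$ \emph{realizes} the system if for every $v\in\prod_{i\in J}\{a_i,b_i\}$ there is $p\in P$ such that $u_iv_i$ is a prefix of $p_i$ for all $i\in J$. In particular, every nonempty $P$ realizes the empty system.

\begin{lemma}\label{lem:forks}
$P$ realizes at least $|P|$ fork systems.
\end{lemma}

\begin{proof}
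We use induction on $m$, the case $m=0$ being trivial. Let $P'$ be the projection of $P$ to the first $m-1$ coordinates, and let $W(p')\subseteq\Sigma^n$ be the fiber over $p'\in P'$. For a fork $\phi=(u,\{a,b\})$, let $P_\phi$ be the set of $p'$ for which both $ua$ and $ub$ are prefixes of words in $W(p')$.

In the prefix tree of $W(p')$, a node with $j$ children gives $\binom j2\ge j-1$ forks. The numbers $j-1$, summed over the internal nodes, total $|W(p')|-1$. Hence $|P|\le|P'|+\sum_\phi|P_\phi|$. Every system realized by $P'$ is realized by $P$. So is every system realized by $P_\phi$, extended by $\phi$ in coordinate $m$. All these systems are distinct, and the induction hypothesis completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix a dyadic $n\le S$ and a realizable choice of the first $n-1$ tokens of all $m$ traces. Let $P\subseteq(\Sigma^n)^m$ be the set of possible continuations in positions $n,\dots,2n-1$. Put $D=\min\{m,\mu_n,2\nu_n\}$ and $\psi=\Psi(D,\sigma_n)$. We will show that
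\begin{equation}\label{eq:block}
\log|P|\le\frac m{64n}+8n\psi .
\end{equation}
Since $\psi\le2\Psi(\min\{m,\mu_n,\nu_n\},\sigma_n)$, summing over $n$ and using~\eqref{eq:dyadic} then proves the lemma.

\medskip\noindent\textbf{Realized systems have support of size at most $D$.}
Take a realized system with support $J$, and any $s\le n$. For $i\in J$, consider the string formed by $x_i$, its $n-1$ fixed tokens, and $u_i$. Write it as $z_iz_i'$ with $|z_i'|=s-1$. Since $s\le n$, all tokens of $z'_i$ are generated tokens. So for each $v\in\prod_{i\in J}\{a_i,b_i\}$ some $f_v\in\cF$ satisfies
\[
f_v^{\ct,s}(z_i)=z_i'v_i\qquad\text{for all }i\in J.
\]
The $z_i$ are therefore distinct and shattered at length $s$, and $|J|\le r(s)$. Furthermore, $z_i'$ does not depend on $v$, so a CoT learner at length $s$ yields an ordinary learner for this cube. Lemma~\ref{lem:basic}(d) gives $|J|\le2c(s)$. Minimizing over $s$ gives $|J|\le D$. If $D=0$, then $|P|=1$ by Lemma~\ref{lem:forks}, so assume $D\ge1$.

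\medskip\noindent\textbf{Projections to few prompts are small.}
Let $|J|\le D$, and let $P_J$ be the projection of $P$ to $J$. We claim that $\log|P_J|\le4n\psi$. If $\sigma_n\ge D$, this follows from $|P_J|\le q^{nD}$. Otherwise choose $s\le n$ with $r(s)=s\sigma_n$, so that $1\le r(s)\le Ds$. Split the $n$ positions into at most $2n/s$ consecutive windows of length at most $s$.

The token in position $t\ge n$ of the trace $y$ of $x_i$ equals $f^{\etoe,s}(x_iy_1\cdots y_{t-s})$, and position $t-s$ precedes the window containing $t$. Thus, given all earlier tokens, the tokens in a window are the values of $f^{\etoe,s}$ at no more than $Ds$ known strings. By Theorem~\ref{thm:sauer}, the logarithm of the number of possibilities is at most $s\sigma_n\log(eq^2D/\sigma_n)\le2s\psi$. Summing over the windows proves the claim.

\medskip\noindent\textbf{Counting systems.}
A realized system is specified by its support $J$, an element of $P_J$ that extends the strings $u_i$, the lengths $|u_i|$, and the pairs $\{a_i,b_i\}$. With $\xi=1/(128n)$, the number of supports is at most
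\[
\sum_{j\le D}\binom mj\le\xi^{-D}(1+\xi)^m\le(128n)^D\,2^{m/(64n)}.
\]
Lemma~\ref{lem:forks} gives
\[
\log|P|\le\frac m{64n}+D\log(128n^2q^2)+4n\psi .
\]
Finally, $\sigma_n\ge\mu_n/n\ge D/n$ implies $n\psi\ge n\Psi(D,D/n)=D\log(eqn)$. Since $128n^2q^2\le(eqn)^4$, we obtain~\eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:e2e}(i)]
Let $x_1,\dots,x_m$ be shattered at length $T+S$. Partition $\cF$ into $N$ parts according to the traces of length $S$ on these prompts. In the part with traces $y^1,\dots,y^m$ we have $f^{\etoe,T+S}(x_i)=f^{\etoe,T}(x_iy^i)$, so the output vectors of this part have DS dimension at most $r(T)$. Lemmas~\ref{lem:union} and~\ref{lem:count} give
\[
m\le C(r(T)+1)+\frac m2+512\sum_{t\le S}\Psi(\min\{\mu_t,\nu_t\},\sigma_t).
\]
The first term of the sum is at least $1$. Therefore, for a universal $K_0$,
\begin{equation}\label{eq:law}
r(T+S)\le K_0\Bigl(r(T)+\sum_{t\le S}\Psi(\min\{\mu_t,\nu_t\},\sigma_t)\Bigr).
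\end{equation}
The case $T=1$ shows that $r$ is finite everywhere, and the sum is at most $I_r(S)$.
\end{proof}

\subsection{Every admissible rate is attained}

\subsubsection{Sparse layouts}

A \emph{row} is a finite family of disjoint finite intervals of positive integers, called \emph{slots}. A \emph{word} of the row is a sequence $w_1,w_2,\dots$ of tokens that is $0$ outside the slots and has at most one nonzero token in each slot. A row has three parameters.
\begin{itemize}
\item Its \emph{capacity} is $\lfloor\log(\text{number of words})\rfloor$.
\item Its \emph{$s$-width} is the largest number of slots met by an interval $[p,p+s)$ with integer $p\ge s$.
\item Its \emph{$s$-height} is $1$ if some slot contains a position $\ge s$, and $0$ otherwise.
\end{itemize}
A \emph{layout} $\Lambda$ is a finite list of rows. Its capacity, $\wid_s(\Lambda)$ and $\hei_s(\Lambda)$ are the corresponding sums over its rows.

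\begin{lemma}\label{lem:layout}
There is a universal $C_1\ge1$ with the following property. Let $r$ be a rate, and let $D_t\le\mu_t$ be a non-increasing sequence of nonnegative integers. Suppose that either
\begin{enumerate}[(a)]
\item $D_t=\mu_t$ for all $t$, and $A=1$; or
\item $A\ge1$, and $D_t\le AD_{2t}$ whenever $D_{2t}>0$.
\end{enumerate}
Put $\lambda=\log\log(4A)$ and $a_n=n\Psi(D_n,\sigma_n)$. For every finite set $\cN$ of dyadic numbers there is a layout $\Lambda$ with at most $D_1$ rows and all slots in $\bigcup_{n\in\cN}(n/2,n]$, such that for all $s$,
\[
\hei_s(\Lambda)\le D_s,\qquad\wid_s(\Lambda)\le12\,r(s),\qquad\mathrm{capacity}(\Lambda)\ge\frac1{C_1\lambda}\sum_{n\in\cN}a_n .
\]
\end{lemma}

\begin{proof}
Discard every $n$ with $D_n=0$. When $D_t>0$, put $\tau_t=\min\{D_t,\sigma_t\}$ and $g_t=D_t/\tau_t\in[1,t]$. Then $a_n=n\tau_n\log(eqg_n)$. Group the members of $\cN$ by the value of $\lfloor\log\tau_n\rfloor$, and from each group \emph{keep} one $n$ with the largest $a_n$.

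\medskip\noindent\textbf{The kept scales carry enough weight.}
In case (a) the sequence $g_t=\mu_t/\sigma_t$ is non-decreasing as long as $\mu_t>0$. Indeed, this is clear at a step with $\mu_{t+1}=\mu_t$. At any other step both minima are attained at $t+1$, so $g_{t+1}=t+1>g_t$.

Let $n_0$ be the largest member of a group and let $n=n_0/2^j$ be a member. Then $\tau_{n_0}\le\tau_n\le2\tau_{n_0}$, and in both cases $g_n\le A^jg_{n_0}$. Hence $a_n\le2^{1-j}(1+j\log A)\,a_{n_0}$. Put $j_0=\lceil\lambda\rceil$, so that $2^{j_0}\ge2+\log A$. The members with $j>j_0$ contribute at most
\[
2^{1-j_0}\bigl(1+(j_0+2)\log A\bigr)a_{n_0}\le2(j_0+2)\,a_{n_0},
\]
and there are at most $j_0+1$ other members. So the sum of $a_n$ over a group is $O(\lambda)$ times its kept term.

\medskip\noindent\textbf{The layout and its capacity.}
For each kept $n$, let $\ell_n$ be the least dyadic number with $\ell_n\ge g_n/2$. Then $\ell_n\le g_n$, and the integers in $(n/2,n]$ split into intervals of length $\ell_n$. There are at least $n/(2g_n)$ of these intervals. Add them as slots to each of the rows $1,\dots,D_n$.

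Such a slot has $1+(q-1)\ell_n\ge\max\{2,qg_n/4\}$ fillings. The floor $\beta$ of the logarithm of this number satisfies $\beta\ge1$ and $\log(eqg_n)\le\log(4e)+\beta+1\le6\beta$. So scale $n$ contributes at least
\[
D_n\cdot\frac n{2g_n}\cdot\frac{\log(eqg_n)}6=\frac{a_n}{12}
\]
to the capacity, which proves the capacity bound.

\medskip\noindent\textbf{Height and width.}
A slot that contains a position $\ge s$ has scale $n\ge s$, and so lies in one of the first $D_s$ rows. This bounds the height. An interval $[p,p+s)$ with $p\ge s$ is contained in $[p,2p)$. It therefore meets at most two scales, both at least $s$, and at most $2s/g_n+2$ slots of scale $n$ in any one row. Consequently
\[
\wid_s(\Lambda)\le4D_s+\sum_{\text{kept }n\ge s}D_n\frac{2s}{g_n}=4D_s+2s\sum_{\text{kept }n\ge s}\tau_n .
\]
The terms $\tau_n$ are at most $\sigma_s$ and have distinct values of $\lfloor\log\tau_n\rfloor$, so their sum is at most $4\sigma_s$. Since $D_s\le s\sigma_s\le r(s)$, the width is at most $12r(s)$.
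\end{proof}

\subsubsection{From layouts to classes}

A \emph{root} is a string of the form $0^j1$. No root is a prefix of another. In a string $\rho u$ with root $\rho$, positions are counted within $u$.

Let $E$ be an interval of positions and $w$ a word. Call $u$ \emph{on track} if $u_p=w_p$ for all $p\in E$ with $p\le|u|$. A generator \emph{writes $w$ on $E$ below $\rho$} if, whenever $|u|+1\in E$, its value at $\rho u$ is $w_{|u|+1}$ for $u$ on track and $0$ otherwise. For such a generator $f$ and for $p=|u|+s\in E$,
\begin{equation}\label{eq:write}
f^{\etoe,s}(\rho u)=\begin{cases}w_p&\text{if $u$ is on track,}\\0&\text{otherwise.}\end{cases}
\end{equation}
We call $p=|u|+s$ the \emph{end position} of the prompt $\rho u$ at length $s$.

\begin{lemma}\label{lem:row}
Fix a row, an interval $E$ and a set of roots. Suppose that each generator in a class writes one word of the row on $E$ below all these roots. Then at length $s$, on the prompts below these roots with end position in $E$, the DS dimension is at most the $s$-width of the row.
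\end{lemma}

\begin{proof}
Let $x_1,\dots,x_k$ be shattered, with end positions $s\le p_1\le\dots\le p_k$. By Lemma~\ref{lem:basic}(b), the pseudo-cube has a vector with no zero entry. Let $w$ be the word of a generator producing it. By~\eqref{eq:write}, all the prompts are on track for $w$, and $w_{p_i}\ne0$ for all $i$. Two of these prompts with equal end positions would agree on $E$ and would receive equal outputs from every generator, which is impossible. So the $p_i$ are distinct, and they lie in $k$ distinct slots.

If $k\ge2$, take a neighbor in coordinate $1$, produced by a word $w'$. Its output on $x_k$ is nonzero, so $w'=w$ on $E\cap[1,p_k-s]$. Its output on $x_1$ has changed, so $p_1>p_k-s$. Thus $[p_1,p_1+s)$ meets $k$ slots. The same conclusion is trivial for $k=1$.
\end{proof}

\paragraph{The gadget.}
Let $1\le L<T$, let $\Lambda$ be a layout with slots in $[1,L]$, and let $m$ be at most its capacity. Partition $[m]$ into \emph{blocks} $B_j$, one for each row, with $|B_j|$ at most the capacity of row $j$. For $b\in\{0,1\}^m$, let $w^j(b)$ be a word of row $j$ that depends only on $b|_{B_j}$ and determines it. For $i\in B_j$, fix $\dec_i:\Sigma^L\to\{0,1\}$ that maps the first $L$ tokens of $w^j(b)$ to $b_i$ for every $b$.

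Choose distinct roots $\rho_1,\dots,\rho_m$. The gadget is the class $\cG=\{f_b:b\in\{0,1\}^m\}$, where for $i\in B_j$:
\begin{itemize}
\item $f_b$ writes $w^j(b)$ on $[1,L]$ below $\rho_i$;
\item $f_b(\rho_iu)=\dec_i(u_1\cdots u_L)$ when $|u|=T-1$.
\end{itemize}
All other values of $f_b$ are $0$.

\begin{lemma}\label{lem:gadget}
$r_\cG(T)\ge m$, and $r_\cG(s)\le\wid_s(\Lambda)+m\cdot\one[T-L<s\le T]$ for all $s$.
\end{lemma}

\begin{proof}
The first claim holds because $f_b^{\etoe,T}(\rho_i)=b_i$. At length $s$, the output can depend on $b$ only for two kinds of prompts $\rho_iu$. Those with end position in $[1,L]$ contribute at most $\wid_s(\Lambda)$, by Lemmas~\ref{lem:row} and~\ref{lem:basic}(a). The others have end position $T$ and $|u|<L$. We call these \emph{answer prompts}. They exist only if $T-L<s\le T$.

For every $b$, exactly one answer prompt below $\rho_i$ is on track. Each of the others receives the output $\dec_i(u0\cdots0)$, which does not depend on $b$. By Lemma~\ref{lem:basic}(b), no two answer prompts below the same root are shattered. So the answer prompts contribute at most $m$.
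\end{proof}

For $T=1$ we use the class $\cG_1$ of all generators that take values in $\{0,1\}$ on $r(1)$ fixed roots and vanish elsewhere. Its e2e rate is $r(1)$ at length $1$ and $0$ at all other lengths.

\paragraph{Gluing.}
Take countably many of these classes, with disjoint sets of roots. The \emph{region} of a class is the set of strings that extend one of its roots. Fix a reference generator in each class. The \emph{wedge} $\cF$ consists of the generators that agree with an arbitrary member of one class on its region, agree with the reference generators on all other regions, and vanish elsewhere.

\begin{lemma}\label{lem:wedge}
$r_\cF(s)=\sup_\cG r_\cG(s)$ for all $s$, where $\cG$ ranges over the glued classes.
\end{lemma}

\begin{proof}
Generation never leaves a region. It never enters one either, because roots end in $1$ and only zeros are generated outside the regions. So on each region $\cF$ has the same traces as the corresponding class, and elsewhere its traces are constant. Each member of $\cF$ departs from the reference outputs in at most one region. By Lemma~\ref{lem:basic}(b), every shattered set lies in a single region.
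\end{proof}

\subsubsection{Choosing the parameters}

\begin{lemma}\label{lem:L}
Let $I$ be non-decreasing, with $r(1)\le KI(1)$ and $r(T+S)\le K(r(T)+I(S))$ for all $T,S\ge1$. Fix $T\ge2$ with $r(T)>0$, and put $\theta=r(T)/(2K^2)$. Then there is $1\le L<T$ such that $I(L)\ge\theta$, and $r(s)\ge K\theta$ whenever $T-L<s\le T$.
\end{lemma}

\begin{proof}
We have $r(T)\le K(r(1)+I(T-1))\le2K^2I(T-1)$. So the least $L\ge1$ with $I(L)\ge\theta$ is less than $T$. For $1\le S<L$ we get $r(T-S)\ge r(T)/K-I(S)\ge2K\theta-\theta\ge K\theta$. The case $s=T$ is clear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:e2e}(ii)]
For each $T\ge2$ with $r(T)>0$, apply Lemma~\ref{lem:L} with $I=I_r$. Then apply Lemma~\ref{lem:layout}(a) to the dyadic numbers $n\le L$. By~\eqref{eq:dyadic}, the layout has capacity at least $\theta/C_1$. Let $\cG_T$ be the gadget with $m=\lceil\theta/C_1\rceil$. For $T-L<s\le T$ the integer $r(s)$ is at least $\theta$, and so at least $m$. Lemma~\ref{lem:gadget} gives
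\[
r_{\cG_T}(T)\ge\frac{r(T)}{2C_1K^2},\qquad r_{\cG_T}(s)\le13\,r(s)\quad\text{for all }s.
\]
The wedge $\cF$ of $\cG_1$ and these gadgets satisfies $r/(2C_1K^2)\le r_\cF\le13r$. Applying this to the rate $\lceil2C_1K^2\rceil r$, which is $K$-admissible by homogeneity, gives the stated form.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:e2e}}

(a) Let $r$ be subadditive, and set $r(0)=0$. Choose $s\le S$ with $r(s)=s\sigma_S$. Then $r(S)\le r(S-s)+\sum_{S-s<t\le S}\sigma_t$. By induction,
\begin{equation}\label{eq:subadd}
r(S)\le\sum_{t\le S}\sigma_t\le I_r(S),
\end{equation}
and so $r(T+S)\le r(T)+I_r(S)$.

\smallskip\noindent
(b) Let $\Delta(T)=T-2^{\lfloor\log T\rfloor}$ and $r(T)=\lceil\log^2(2+\Delta(T))\rceil$. Here $\mu_t=1$ and $\sigma_t\ge1/t$, so $I_r(S)\ge\sum_{t\le S}\log(2et)/t=\Omega(\log^2(2+S))$. Since $\Delta(T+S)\le\Delta(T)+S$, we have $r(T+S)=O(r(T)+\log^2(2+S))$. Thus $r$ is admissible, and Theorem~\ref{thm:e2e}(ii) applies.

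\smallskip\noindent
(c) Let $d=r_\cF(1)$. By Theorem~\ref{thm:e2e}(i), $r_\cF(T)\le K_0\bigl(d+\sum_{t<T}\Psi(d,\sigma_t)\bigr)$. This is always $O(T)$, and it is $o(T)$ if $\sigma_t\to0$. Otherwise $r_\cF(T)\ge T\lim_t\sigma_t=\Omega(T)$.

\smallskip\noindent
(d) Put $H(S)=k\sum_{t\le\min\{S,T\}}\log(2et)/t$, so that $H(T)=\Theta(k\log^2T)$. The hypothesis gives $I_{r_\cF}(2T)\le2I_{r_\cF}(T)=O(H(T))$, and Theorem~\ref{thm:e2e}(i) yields the upper bound. For tightness, let $r(t)=k$ for $t\le T$ and $r(T+S)=k+\lfloor H(S)\rfloor$ for $S\ge1$. The function $H$ is monotone and subadditive, and $1\le H\le I_r$. So $r(t+S)\le r(t)+H(S)+1\le r(t)+2I_r(S)$ for all $t$ and $S$, and Theorem~\ref{thm:e2e}(ii) applies.\qed

\section{Learning with Chain-of-Thought Supervision}\label{sec:cot}

\subsection{Proof of Theorem~\ref{thm:joint}(i)}

Let $r=r_\cF$ and $c=c_\cF$, and again assume $r(1)\ge1$. Lemma~\ref{lem:basic}(d) gives $r(1)\le2c(1)$, and Theorem~\ref{thm:li} gives $c(T)=O(r(1))$. If $r(T)=0$ then $c(T)=0$, and otherwise $c(T)=O(r(T))$ by Theorem~\ref{thm:pab}. This proves (A1). Condition (A2) follows from~\eqref{eq:law}.

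For (A3), let $m=r(T)\ge1$ and $k=c(T)$. Then $k\ge1$, since some prompt has two possible outputs. Take a pseudo-cube $Q$ on $m$ prompts, and for each $h\in Q$ fix a generator with outputs $h$. Run the CoT learner with $k$ examples, under the uniform distribution on these prompts, with $h$ uniform in $Q$.

Condition on the training prompts and on the learner's randomness, both of which are independent of $h$. By Lemma~\ref{lem:count}, applied to the $k$ training prompts, the learner has at most $N$ possible outputs, where $\log N=k/32+32I_{r,c}(T;k)$. By Lemma~\ref{lem:basic}(c), each of them has error at most $1/8$ with probability at most $e^{-m/8}$. Thus $Ne^{-m/8}\ge7/8$, and
\[
m=O\bigl(k+I_{r,c}(T;k)\bigr).
\]
Finally, the first term of $I_{r,c}(T;k)$ is at least $\min\{k,c(1),r(1)\}$, which is $\Omega(k)$ by (A1).\qed

\subsection{Gadgets with hints}

\paragraph{Summaries.}
A \emph{summary} for a class $\cG$ at length $s$ is a function $\pi$ of a prompt and a trace such that, for $f\in\cG$, the output $f^{\etoe,s}(x)$ is determined by $x$ and $\pi_f(x):=\pi(x,f^{\ct,s}(x))$. Let $\kappa_\cG(s)$ be the least DS dimension of $\{\pi_f:f\in\cG\}$ over all summaries. A CoT learner can compute the summaries of its examples and learn to predict them. So by Theorem~\ref{thm:pab},
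\begin{equation}\label{eq:summary}
m_\cG^{\ct,s}(\eps,\delta)=O\bigl((\kappa_\cG(s)+\log(2/\delta))/\eps\bigr).
\end{equation}
For a wedge $\cF$, define a summary region by region, and let it be constant outside the regions. The proof of Lemma~\ref{lem:wedge} then gives $\kappa_\cF(s)\le\sup_\cG\kappa_\cG(s)$.

\paragraph{Hints.}
Take a gadget with parameters $T,L,\Lambda,m$, and a second layout $\Lambda'$ with slots in $[L+1,T-1]$. Each nonempty block $B_j$ is either \emph{free} or \emph{attached} to one row of $\Lambda'$. We require that the total size of the blocks attached to a row be at most its capacity. For each row of $\Lambda'$, fix an injective encoding of the bits of $b$ in its attached blocks by a word of that row, called the \emph{hint}.

We modify $f_b$ as follows. Below each root of an attached block, it also writes the corresponding hint on $[L+1,T-1]$. Whether a prompt is on track for the hint does not depend on its first $L$ positions. Let $k'$ be the number of free blocks plus the number of rows of $\Lambda'$.

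\begin{lemma}\label{lem:hints}
The modified gadget satisfies $r_\cG(T)\ge m$, and for all $s$,
\begin{align*}
r_\cG(s)&\le\wid_s(\Lambda)+\wid_s(\Lambda')+m\cdot\one[T-L<s\le T],\\
\kappa_\cG(s)&\le\hei_s(\Lambda)+\hei_s(\Lambda')+k'\cdot\one[T-L<s\le T].
\end{align*}
\end{lemma}

\begin{proof}
The modification changes only the outputs with end position in $[L+1,T-1]$. By Lemma~\ref{lem:row}, these contribute at most $\wid_s(\Lambda')$. So the bounds on $r_\cG$ follow as in Lemma~\ref{lem:gadget}. To bound $\kappa_\cG(s)$, we split the prompts into groups, define the summary on each group, and use Lemma~\ref{lem:basic}(a).

\medskip\noindent\textbf{Prompts that end inside a word.}
For each row of $\Lambda$ or $\Lambda'$, consider the prompts whose end position $p$ lies in the interval $E$ on which a word $w$ of that row is written. Let the summary be $\bot$ if the output is $0$. Otherwise let it be the string of generated tokens with positions in $E$. If the row has $s$-height $0$, the summary is always $\bot$. In general the summary is determined by $w$ on $E\cap[1,p]$. Conversely, by~\eqref{eq:write}, a summary other than $\bot$, together with the prompt, determines this part of $w$.

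Suppose that two prompts of the group are shattered, with end positions $p_1\le p_2$. By Lemma~\ref{lem:basic}(b), the pseudo-cube has a vector with no entry $\bot$. Its second entry determines its first, so it has no neighbor in the first coordinate. This is a contradiction. Hence the group contributes at most the $s$-height of the row.

\medskip\noindent\textbf{Answer prompts.}
Here the summary is the whole trace. For each row of $\Lambda'$, group together the answer prompts below the roots of its attached blocks. The trace of any of them contains the entire hint. It therefore determines those blocks of $b$, and with them every trace in the group. So the group has dimension at most $1$.

For each free block $B_j$, group together the answer prompts below its roots. An off-track prompt $\rho_iu$ has the trace $0\cdots0\,\dec_i(u0\cdots0)$. Any other trace shows that $u$ is on track and reveals $w^j(b)$, which determines every trace in the group. By Lemma~\ref{lem:basic}(b), this group too has dimension at most $1$. There are at most $k'$ groups of answer prompts, and none unless $T-L<s\le T$.

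\medskip
On all remaining prompts the output does not depend on $b$, and we use the summary $\bot$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}(ii)}

By (A1), replacing $c$ with $\min\{c,r\}$ changes $c$ and $A$ by a factor of at most $K$. By the homogeneity of $\Psi$, the new pair is $K^2$-admissible. So we may assume $c\le r$. Then $\nu_t\le\mu_t$, and Lemma~\ref{lem:layout}(b) applies to $D_t=\nu_t$ and to $D_t=\min\{k,\nu_t\}$ for every $k$. The class $\cF$ will be the wedge of $\cG_1$ and two families of gadgets.

\paragraph{Gadgets that attain $r$.}
Fix $T\ge2$ with $r(T)>0$. Since $I_{r,c}(1;\infty)\ge c(1)\ge r(1)/K$, Lemma~\ref{lem:L} applies to $I=I_{r,c}(\cdot\,;\infty)$ and provides $\theta$ and $L$. Let $k$ be the minimum of $c(s)$ over $T-L<s\le T$, attained at $s_0$. By (A3),
\[
I_{r,c}(T;k)\ge I_{r,c}(s_0;k)\ge r(s_0)/K\ge\theta .
\]
In particular $k\ge1$. Put $a_n=n\Psi(\min\{k,\nu_n\},\sigma_n)$ for dyadic $n$. By~\eqref{eq:dyadic}, and because the terms of the budget are non-increasing, $\sum_{n<T}a_n\ge I_{r,c}(T-1;k)\ge\theta/2$. Let $n_0$ be the largest dyadic number not exceeding $L$. Since $a_{2n_0}\le2a_{n_0}$,
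\[
3\sum_{n\le L}a_n+\sum_{4n_0\le n<T}a_n\ge\theta/2 .
\]
So one of these two sums is at least $\theta/8$. Set $y=\theta/(8C_1\lambda)$ and $m=\lceil y/4\rceil$.

\emph{Case 1: the first sum is at least $\theta/8$.} Obtain $\Lambda$ from Lemma~\ref{lem:layout} with $D_t=\min\{k,\nu_t\}$ and the scales $n\le L$. It has capacity at least $y$ and at most $k$ rows. Let all blocks be free, and let $\Lambda'$ be empty.

\emph{Case 2: the second sum is at least $\theta/8$.} Obtain $\Lambda$ with $D_t=\nu_t$ and the scales $n\le L$. Its capacity is at least $y$, because $I(L)\ge\theta$. Obtain $\Lambda'$ with $D_t=\min\{k,\nu_t\}$ and the scales $4n_0\le n<T$. It has capacity at least $y$ and at most $k$ rows. Its slots lie in $[L+1,T-1]$, because $2n_0>L$.

If $m\le k$, let all blocks be free. Otherwise $m\ge2$, and so $m\le y/2$. Let the blocks larger than $m/k$ be free; there are fewer than $k$ of them. Attach the other nonempty blocks one at a time, each to any row of $\Lambda'$ with enough unused capacity. If some block did not fit, every row would have less than $m/k$ unused capacity. The capacity of $\Lambda'$ would then be less than $m+k\cdot m/k\le y$, which is false.

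In both cases $k'\le2k$. For $T-L<s\le T$ we have $m\le r(s)$ and $k\le c(s)$. Since also $\nu_s\le c(s)$ for all $s$, Lemma~\ref{lem:hints} gives a gadget with
\[
r_\cG(T)\ge\frac{r(T)}{64C_1K^2\lambda},\qquad r_\cG(s)\le25\,r(s),\qquad\kappa_\cG(s)\le4\,c(s)\quad\text{for all }s.
\]

\paragraph{Gadgets that attain $c$.}
For each $T\ge2$ with $c(T)\ge1$ we add a \emph{copy gadget}. It has $L=1$, no hints, and $m=c(T)$ rows. Each row has the single slot $\{1\}$ and stores one bit, encoded as itself. By Lemma~\ref{lem:hints}, both $r_\cG(s)$ and $\kappa_\cG(s)$ are at most $c(T)$ for $s\in\{1,T\}$ and vanish otherwise. By (A1), they are at most $K^2\min\{r(s),c(s)\}$ for all $s$. The same bound holds for $\cG_1$.

\paragraph{The wedge.}
Lemma~\ref{lem:wedge} gives the required bounds on $r_\cF$, and likewise $\kappa_\cF\le C_Kc$. If $c(T)=0$, then $r(T)=0$ by (A3), so $r_\cF(T)=c_\cF(T)=0$. If $c(T)\ge1$, then~\eqref{eq:summary} gives the upper bounds on $c_\cF(T)$ and on $m_\cF^{\ct,T}(\eps,\delta)$.

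For the lower bounds, consider the roots of the copy gadget for $T$, or those of $\cG_1$ if $T=1$. There are at least $c(T)$ of them, and they are shattered. The trace of $\rho_i$ is $b_i0\cdots0b_i$ (just $b_i$ if $T=1$), which is determined by the output. So on these prompts CoT learning is ordinary learning of a binary cube, and Lemma~\ref{lem:basic}(d) gives $c_\cF(T)\ge c(T)/2$. Now adjoin the prompt $0$, whose trace is constant. For $c(T)$ shattered points together with one point of known label, the classical lower bounds~\cite{BEHW,EHKV} give $\Omega((c(T)+\log(1/\delta))/\eps)$ when $\eps,\delta\le1/100$.\qed

\subsection{Proof of Corollary~\ref{cor:joint}}

The necessary bounds follow from (A1) and (A3), since $I_{r,c}(T;k)\le Tk\log(eq)$.

For the converse, let $c_0(T)=\lceil r(T)/T\rceil\le c(T)$. Its running minimum is $\nu_t=\lceil\sigma_t\rceil$. We check that $(r,c_0)$ is $2$-admissible. Condition (A1) holds because $c_0(1)=r(1)$ and $c_0(T)\le r(1)\le r(T)$. Condition (A2) follows from~\eqref{eq:subadd} and $\Psi(\nu_t,\sigma_t)\ge\sigma_t$. For (A3), the inequalities $r(T)\le\lceil T/s\rceil r(s)$ for $s\le T$ give $r(T)\le2T\sigma_T\le2I_{r,c_0}(T;c_0(T))$.

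Monotonicity of $r$ gives $\sigma_t\le2\sigma_{2t}$, so $A\le2$ for $c_0$. Now repeat the previous proof, building the first family of gadgets for $(r,c_0)$ and the copy gadgets for $c$. The copy gadgets satisfy the required bounds because $c(T)\le r(1)=c(1)$ and $r(1)\le r(T)$.\qed

\section{Infinite alphabets and infinite dimension}\label{sec:infinite}

\begin{proof}[Proof of Proposition~\ref{prop:infinite}]
Lemmas~\ref{lem:row}, \ref{lem:gadget} and~\ref{lem:wedge} use neither finiteness assumption. Over an infinite alphabet, the row with the single slot $\{1\}$ has infinite capacity. For $T\ge2$, take the gadget with this row, $L=1$ and $m=r(T)$. Its rate is at most $1$ at length $1$, exactly $r(T)$ at length $T$, and $0$ elsewhere. The wedge of these gadgets and $\cG_1$ has rate exactly $r$.

Over the binary alphabet, take for each $T\ge2$ the copy gadget with $r(T)$ rows. Its rate is $r(T)$ at length $T$ and $0$ at every other length $s\ge2$. The wedge of these gadgets is the required class.
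\end{proof}

\end{document}
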